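\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\vj}{v_{jack}}
\newcommand{\vi}{v_{ijack}}
\newcommand{\Var}{\mathrm{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Asymptotic Optimality of the Jackknife Variance Estimator for Statistics with Smooth Influence Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V$ be the variance of the influence function of a G\^ateaux differentiable statistic. We compare the jackknife estimator $\vj$ with all other estimators of $V$. If the sample space is compact and the influence functions are bounded and equicontinuous, then $\vj$ is locally uniformly consistent whenever any estimator is. If the space is a compact subset of $\RR^m$ and the influence functions are bounded in every H\"older class $C^a$, then $\vj$ has the best possible exponent of locally uniform convergence, among exponents up to $1/2$. For a differentiable Lipschitz function of a mean with four moments, no uniformly regular estimator is asymptotically more concentrated than $\vj$.

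We also prove a general form of a conjecture of Gottlieb. The jackknife is efficient, and equivalent to the infinitesimal jackknife, if $V$ is continuously differentiable, the influence functions of the statistic and of $V$ are bounded in $C^a(\RR^m)$ for some $a>m$, and the population has a moment of order greater than $m$. This fails for every $a<m$. No second functional derivative is assumed.
\end{abstract}

\section{Introduction}

Let $\PP$ be the set of probability measures on a sample space $\X$, and write $qf$ for $\int f\,dq$. Suppose that $x_1,\ldots,x_n$ are drawn independently from $p\in\PP$, and that a parameter $T(p)$ is estimated by evaluating $T$ at the empirical measure $\e_n$. We call $T$ {\it differentiable} at $q$ if there is an {\it influence function} $\phi_q$, with $q\phi_q=0$, such that
\[
 \lim_{t\downarrow0}\ t^{-1}\big(T(q+t(q'-q))-T(q)\big)\ =\ q'\phi_q
 \qquad\hbox{for all } q'\in\PP .
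\]
This is G\^ateaux differentiability, and it asks for no continuity of $\phi_q$ in $q$. The {\it variance functional} of $T$ is
\begin{equation}\label{V}
 V(q)\ =\ q\phi_q^2 .
\end{equation}
When the delta method applies, $V(p)$ is the asymptotic variance of $n^{1/2}T(\e_n)$. Let $\e_{ni}$ be the empirical measure of the data with $x_i$ removed, and set $Q_i=(n-1)(T(\e_n)-T(\e_{ni}))$. The {\it jackknife} and the {\it infinitesimal jackknife} [Jae72] estimate $V(p)$ by
\[
 \vj\ =\ \frac1{n-1}\sum_{i=1}^n\big(Q_i-\overline Q\,\big)^2
 \qquad\hbox{and}\qquad \vi\ =\ V(\e_n).
\]

How accurate is $\vj$? The classical answers assume that $\phi_q$ varies regularly with $q$. Continuity of the derivative gives consistency [Parr85, Sha93]. A well-behaved second derivative gives asymptotic normality, and equivalence with $\vi$ and with the bootstrap [Ber84]. Gottlieb [Got01] corrected the formula in [ST95] for the asymptotic variance of $\vj$. He proved that $\vj-\vi=o_p(n^{-1/2})$ for smooth functions of the mean and smooth trimmed L-statistics, and conjectured the same for all sufficiently regular functionals. Later he showed [Got03, Proposition 4.1] that a first-order Taylor remainder of order $1+h$, in the supremum norm on cdf's, gives $\vj-\vi=O_p(n^{-h})$. This yields the equivalence when $h>1/2$.

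These conditions are sufficient, but they do not say whether one should use another estimator when they fail. We show that for large classes of functionals there is little or nothing to gain by doing so: the existence of an accurate estimator of $V$, of any kind, forces the jackknife to be accurate. We assume no regularity of $q\mapsto\phi_q$. Our hypotheses on $T$ concern instead the dependence of $\phi_q(x)$ on the observation $x$.

If $\X$ is a compact metric space and the $\phi_q$ are uniformly bounded and equicontinuous, then $\vj$ is locally uniformly consistent if and only if some estimator is, and this happens exactly when $V$ is continuous (Theorem~\ref{consistency}). If $\X\subset\RR^m$ is compact, the $\phi_q$ are bounded in $C^a$, and some estimator converges locally uniformly at a rate $n^{-\gamma}$ with $\gamma\le1/2$, then $\vj$ does so at the rate $n^{-\gamma a/(a+m)}$ (Theorem~\ref{rates}). For differentiable Lipschitz functions of a mean with four moments there is no loss in the rate, and no uniformly regular estimator is asymptotically more concentrated than $\vj$ (Theorem~\ref{means}).

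The same method proves Gottlieb's conjecture under first-order hypotheses (Theorem~\ref{equivalence}). It suffices that $V$ be continuously differentiable, that the influence functions of $T$ and $V$ be bounded in $C^a$ with $a>m$, and that $p$ satisfy a mild tail condition. Some differentiability of $V$ is to be expected here, since it is essentially necessary for regular estimation [vdV91]. The threshold $m$ cannot be lowered (Proposition~\ref{sharp}). We leave the case $a=m$ open. The influence functions of trimmed L-statistics are in general only Lipschitz, which is the case $a=m=1$, so Theorem~\ref{equivalence} does not subsume the results of [Got01, Got03].

The idea is to read (\ref{V}) as a differential equation for $T$. It is the eikonal equation $|\nabla T|^2=V$ for the Fisher metric on $\PP$, and solutions of an eikonal equation that are differentiable everywhere are automatically smoother than that. See [CS04, CaCr10, Ign24] for this phenomenon, [CaCa11] for nonsmooth coefficients, and [LT26] for Banach spaces. In finite dimensions, if $V$ is H\"older continuous of order $\beta$ then $\nabla T$ is H\"older continuous of order $\beta/2$. Sampling moves the argument of $V$ by $n^{-1/2}$, while deleting an observation moves the argument of $\nabla T$ by only $n^{-1}$. The two resulting errors,
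\[
 (n^{-1/2})^{\beta}\qquad\hbox{and}\qquad (n^{-1})^{\beta/2},
\]
are equal. The first is suffered by every estimator, and the second is the extra error of the jackknife. For continuous data this reasoning breaks down, because a deletion moves $\e_n$ a Fisher distance of order $n^{-1/2}$. We therefore spread each deletion over the neighboring observations, and prove a dimension-free regularity estimate that can treat each spatial scale separately.

When $\X$ is a metric space, $\PP$ has the weak topology and the bounded Lipschitz metric. The Hellinger distance is given by $H^2(q,q')=\int(\sqrt{dq}-\sqrt{dq'})^2$. If $k$ is the largest integer less than $a$, then $C^a$ is the space of functions on $\RR^m$ whose derivatives of order at most $k$ are bounded and whose derivatives of order $k$ are H\"older continuous of order $a-k$. A family of functions on $\X\subset\RR^m$ is {\it bounded in} $C^a$ if its members have extensions with bounded norms. The letter $C$ denotes constants that do not depend on $n$ or on the data.

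\section{Using the variance to control the pseudovalues}

Throughout this section the data are fixed. We identify a function $f$ on $\X$ with the vector $(f(x_i))\in\RR^n$. Products of vectors are taken coordinatewise unless written with a dot, $|h|$ is the Euclidean norm, and $\one=(1,\ldots,1)$. Call a vector {\it balanced} if its coordinates sum to zero. For $w\ge0$ with $w-\one$ balanced, put
\[
 q_w=\frac1n\sum_i w_i\delta(x_i),\qquad F(w)=nT(q_w),\qquad W(w)=nV(q_w),\qquad \phi_w=\phi_{q_w}.
\]
The derivative of $F$ at a positive $w$ in a balanced direction $h$ is $\phi_w\cdot h$. Moreover
\[
 \phi_w\cdot w=0,\qquad W(w)=\sum_i w_i\phi_w(x_i)^2 .
\]
Let $\B_\rho$ be the set of such $w$ with $|w-\one|_\infty\le\rho$. Write
\[
 D_h^2F(w)=F(w+h)+F(w-h)-2F(w),\qquad R(h)=F(\one+h)-F(\one)-\phi_{\one}\cdot h .
\]

The next lemma is the regularity estimate. Comparing three nearby trajectories is the usual way to prove semiconcavity [CS04]. Taking extrema over expanding sets, which avoids any need for a continuous gradient, is a device of [CaCr10].

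\begin{lemma}\label{eikonal}
Let $0<\rho\le1/2$ and $0<\beta\le1$, and let $\Omega$ be the $\beta$th power of a seminorm on $\RR^n$. Suppose that $T$ is differentiable at $q_w$, with $|\phi_w|_\infty\le M$, for every $w\in\B_\rho$, and that
\begin{equation}\label{hypW}
 |D^2_hW(w)|\le\Omega(h)\qquad\hbox{whenever } w\pm h\in\B_\rho .
\end{equation}
Let $0=h_0,h_1,\ldots,h_J=h$ be balanced, and put $\ell_j=|h_j-h_{j-1}|$ and $\Omega_j=\Omega(h_j)+\Omega(h_{j-1})$. If $L=\sum\ell_j\le\rho/4$, then
\[
 |R(h)|\ \le\ C\sum_{j=1}^J\ell_j\,\Omega_j^{1/2}\ +\ CML^2/\rho ,
\]
where $C$ depends only on $\beta$.
\end{lemma}

\noindent{\bf Proof}:\qquad We may assume $M,L>0$. Put $\tau=\rho/(8M)$. Let $h(t)$, $0\le t\le\tau$, be a piecewise linear motion along the polygon $h_J,\ldots,h_0$, from $h(0)=h$ to $h(\tau)=0$. Define
\[
 \Phi(t)\ =\ \min\big\{D^2_{h(t)}F(w):\ w\in\B_{\rho/4+2Mt}\big\}.
\]
Only points of $\B_{3\rho/4}$ are involved. Since $F$ is Lipschitz there and the sets $\B_r$ are dilates of one another about $\one$, the function $\Phi$ is Lipschitz. Clearly $\Phi(\tau)=0$.

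Take a time $t$ at which $\Phi'(t)$ and $k=h'(t)$ exist. Let $w$ attain the minimum, and put $w^\pm=w\pm h(t)$. The vector $g=\phi_ww$ is balanced and $|g|_\infty\le2M$, so $w+sg$ competes in the minimum at time $t+s$. Hence
\begin{align*}
 \Phi'(t)\ &\le\ \sum_\pm\phi_{w^\pm}\cdot(g\pm k)\ -\ 2W(w)\\
 &\le\ \frac12\sum_\pm\Big(W(w^\pm)+\sum_i\frac{(g_i\pm k_i)^2}{w_i^\pm}\Big)\ -\ 2W(w).
\end{align*}
With $y=k-\phi_wh(t)$ we have $g\pm k=\phi_ww^\pm\pm y$. The cross terms cancel when the two signs are added, and $w_i^\pm\ge1/2$, so
\[
 \sum_\pm\sum_i\frac{(g_i\pm k_i)^2}{w_i^\pm}\ =\ 2W(w)+\sum_\pm\sum_i\frac{y_i^2}{w^\pm_i}\ \le\ 2W(w)+4|y|^2 .
\]
It follows that
\[
 \Phi'(t)\ \le\ \tfrac12D^2_{h(t)}W(w)+2|y|^2\ \le\ \Omega(h(t))+4|h'(t)|^2+4M^2|h(t)|^2 .
\]
Integrate, using $\int|h(t)|^2dt\le\tau^2\int|h'(t)|^2dt$ and $4M^2\tau^2\le1$. This bounds $\Phi(0)$ from below. The same bound holds for $-T$, which has the same variance functional. Therefore
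\[
 |D_h^2F(w)|\ \le\ \int_0^\tau\big(\Omega(h(t))+5|h'(t)|^2\big)\,dt\qquad\hbox{for all } w\in\B_{\rho/4}.
\]

On the $j$th edge we have $\Omega\le\Omega_j$. Traverse that edge at speed $\Omega_j^{1/2}+L/\tau$. The whole journey takes time at most $\tau$, and any remaining time is spent at $0$. This gives
\begin{equation}\label{second}
 |D_h^2F(w)|\ \le\ 6\sum_j\ell_j\Omega_j^{1/2}+40ML^2/\rho\qquad\hbox{for all } w\in\B_{\rho/4}.
\end{equation}
Finally, $2^i(F(\one+2^{-i}h)-F(\one))\to\phi_{\one}\cdot h$, and so
\[
 R(h)\ =\ \sum_{i\ge1}2^{i-1}D^2_{2^{-i}h}F(\one+2^{-i}h).
\]
Shrinking the polygon by $2^{-i}$ multiplies the two terms in (\ref{second}) by $2^{-i(1+\beta/2)}$ and $4^{-i}$. Summing over $i$ proves the lemma. \hfill$\square$

\medskip

Deleting $x_i$ corresponds to the weights $\one+\bd_i$, where $\bd_i=\frac n{n-1}(\one/n-e_i)$ and $e_i$ is the $i$th coordinate vector. Thus
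\[
 \Delta_i\ :=\ Q_i-\phi_{\e_n}(x_i)\ =\ -\frac{n-1}n\,R(\bd_i),
\]
and
\begin{equation}\label{identity}
 \frac{n-1}n\,\vj-\vi\ =\ \frac2n\sum_i\phi_{\e_n}(x_i)\Delta_i+\frac1n\sum_i\big(\Delta_i-\overline\Delta\,\big)^2 .
\end{equation}
If the influence functions are bounded by $M$, the mean value theorem gives $|Q_i|\le2M$. Then $|\Delta_i|\le3M$, and
\begin{equation}\label{reduction}
 |\vj-\vi|\ \le\ \frac Cn\Big(1+\sum_i|\Delta_i|\Big).
\end{equation}

\section{Equivalence of the two jackknives}

Let $\X$ be a closed subset of $\RR^m$, and let $a>0$. The vector $\bd_i$ is too long for Lemma~\ref{eikonal}, so we smooth it. For $k\ge0$, divide $\RR^m$ into half-open dyadic cells of side $2^{-k}$. The cells of side $1$ are denoted $I_1,I_2,\ldots$. Let $S^k$ be the orthogonal projection of $\RR^n$ onto the functions that agree on each cell with a polynomial of degree less than $a$. Set
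\[
 h_i^k=S^k\bd_i,\qquad h_i^{-1}=0,\qquad \Lambda_i^k=|\bd_i-h_i^k|_1 .
\]
Since $S^k\one=\one$, the vectors $h_i^k$ are balanced.

Consider a cell that contains $N'$ observations. The numbers $|S^ke_i|^2=S^k_{ii}$, for $x_i$ in the cell, add up to at most the dimension of the space of polynomials. Each of these vectors $S^ke_i$ is supported in the cell, so $|h_i^k|\le2|S^ke_i|$ and $\Lambda^k_i\le2+2\sqrt{N'}\,|S^ke_i|$. Use the Cauchy--Schwarz inequality and sum over cells. If $I_j$ contains $N_j$ observations, we obtain
\begin{equation}\label{trace}
 \sum_{x_i\in I_j}|h_i^k|^2\le C2^{km},\qquad \sum_{x_i\in I_j}\Lambda_i^k\le CN_j .
\end{equation}
The vector $\bd_i-h_i^k$ is supported in the cell of $x_i$ and is orthogonal to the polynomials of degree less than $a$. By Taylor's theorem,
\begin{equation}\label{approx}
 |f\cdot(\bd_i-h_i^k)|\ \le\ C\Lambda_i^k\,\min\big\{\sup\nolimits_{\X}|f|,\ 2^{-ka}\|f\|_{C^a}\big\}.
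\end{equation}
Both (\ref{trace}) and (\ref{approx}) also hold for $k=-1$, since $\Lambda_i^{-1}=2$.

\begin{theorem}\label{equivalence}
Suppose that $T$ and $V$ are differentiable on a neighborhood of $p$, with influence functions $\phi_q$ and $\chi_q$ that are bounded in $C^a$ there. Suppose also that $\chi_q\to\chi_p$ uniformly on $\X$ as $q\to p$.

(i) If $a>m$ and $\sum_jp(I_j)^{1/2}<\infty$, then $\vj-\vi=o_p(n^{-1/2})$ and
\begin{equation}\label{linear}
 n^{1/2}\big(\vj-V(p)\big)\ =\ n^{-1/2}\sum_{i=1}^n\chi_p(x_i)+o_p(1).
\end{equation}

(ii) If $\X$ is compact, then $\vj-\vi$ is $O_p(n^{-a/(a+m)})$ when $a<m$, and $O_p(n^{-1/2}\log n)$ when $a=m$.
\end{theorem}

\noindent{\bf Proof}:\qquad Let $M$ bound the $C^a$ norms, and fix $0<\eta\le1$. Choose $\rho\le1/2$ so that the closed ball of radius $2\rho$ about $p$ lies in the given neighborhood and $\sup_{\X}|\chi_q-\chi_p|\le\eta/2$ on that ball. Let $n\ge2/\rho$. We work on the event that $\e_n$ is within $\rho$ of $p$, whose probability tends to $1$. The ball is convex, and it contains each $\e_{ni}$ and each $q_w$ with $w\in\B_\rho$. The constants below do not depend on $\eta$ or $\rho$.

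Since $D_h^2W(w)=\int_0^1(\chi_{q_{w+sh}}-\chi_{q_{w-sh}})\cdot h\,ds$, condition (\ref{hypW}) holds with
\[
 \Omega(h)\ =\ \sup\big\{|f\cdot h|:\ \|f\|_{C^a}\le2M,\ \sup\nolimits_{\X}|f|\le\eta\big\}.
\]
Fix a cube $I_j$ with $N_j\ge1$, and an integer $K\ge0$. For $x_i\in I_j$, join $0$ to $h_i^K$ by the polygon with vertices
\[
 h_i^K-h_i^k,\qquad k=K,\ K-1,\ \ldots,\ -1 .
\]
The projections are nested, so the edges have lengths $|h_i^k-h_i^{k-1}|\le|h_i^k|$. The total length is at most $L_i=\sum_{k=0}^K|h_i^k|$. By (\ref{approx}),
\[
 \Omega(h_i^K-h_i^k)\le C\eta_k(\Lambda_i^k+\Lambda_i^K),\qquad\hbox{where } \eta_k=\min\{\eta,2^{-ka}\}.
\]
If $L_i\le\rho/4$, then Lemma~\ref{eikonal} bounds $R(h_i^K)$. Also $|R(\bd_i)-R(h_i^K)|\le C2^{-Ka}\Lambda_i^K$, by the mean value theorem and (\ref{approx}). If $L_i>\rho/4$, then $|\Delta_i|\le3M\le CL_i^2/\rho^2$. In either case
\[
 |\Delta_i|\ \le\ C\sum_{k=0}^K|h_i^k|\,\eta_k^{1/2}\big(\Lambda_i^{k-1}+\Lambda_i^k+\Lambda_i^K\big)^{1/2}+C\rho^{-2}L_i^2+C2^{-Ka}\Lambda_i^K .
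\]
Sum over $x_i\in I_j$ and use (\ref{trace}), with the Cauchy--Schwarz inequality for the first term and Minkowski's inequality for the second. The last two terms contribute $C\rho^{-2}2^{Km}+CN_j2^{-Ka}$. Choosing $2^K$ within a factor $2$ of $N_j^{1/(a+m)}$, we find that
\begin{equation}\label{cube}
 \sum_{x_i\in I_j}|\Delta_i|\ \le\ CN_j^{1/2}\sum_{k=0}^K2^{km/2}\eta_k^{1/2}\ +\ C\rho^{-2}N_j^{m/(a+m)} .
\end{equation}
Part (ii) follows from (\ref{reduction}) and (\ref{cube}), since $\eta_k\le2^{-ka}$ and only finitely many cubes meet $\X$.

Now let $a>m$. The sum over $k$ in (\ref{cube}) is then at most $C\eta^{(a-m)/(2a)}$. We have $n^{-1/2}\EE N_j^{1/2}\le p(I_j)^{1/2}$. The numbers $n^{-1/2}\EE N_j^{m/(a+m)}$ obey the same summable bound and tend to $0$ for each $j$, so their sum tends to $0$. By (\ref{reduction}), the expectation of $n^{1/2}|\vj-\vi|$ over our event has upper limit at most
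\[
 C\eta^{(a-m)/(2a)}\sum_jp(I_j)^{1/2}.
\]
As $\eta$ is arbitrary, $\vj-\vi=o_p(n^{-1/2})$.

By the mean value theorem, $\vi-V(p)=(\e_n-p)\chi_{q}$ for some $q$ between $p$ and $\e_n$. Bounded subsets of $C^a$ are $p$-Donsker when $a>m/2$ and $\sum p(I_j)^{1/2}<\infty$ [vdVW96, Section 2.10.4]. Since $\sup_{\X}|\chi_q-\chi_p|\to0$ in probability, asymptotic equicontinuity gives $n^{1/2}(\e_n-p)(\chi_q-\chi_p)=o_p(1)$. This proves (\ref{linear}). \hfill$\square$

\medskip

By the Cauchy--Schwarz inequality, the tail condition in (i) holds if $p$ has a moment of order greater than $m$. Expansion (\ref{linear}) shows that $\vj$ is asymptotically normal with variance $p\chi_p^2$, and that it is efficient in the nonparametric model [vdV98, Lemma 25.23].

An example on three points shows how little smoothness $T$ need have. Near the uniform law, let $T(q)=q_1+G(z-\frac12)$, where $z=q_2/(q_2+q_3)$. Then
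\[
 V(q)\ =\ q_1(1-q_1)+G'(z-\tfrac12)^2\,\frac{z(1-z)}{1-q_1}.
\]
If $G'(t)=|t/\log|t||^{1/2}$, then $V$ is continuously differentiable and Theorem~\ref{equivalence} applies, although the derivative of $T$ is not H\"older continuous of any order above $1/2$. The choice $G'(t)=|t|^{\beta/2}$ shows that the square root in Lemma~\ref{eikonal} cannot be improved.

\section{Consistency}

We now drop all assumptions on $V$ and suppose only that it can be estimated.

\begin{definition}
Let $U\subset\PP$ be open. Estimators $\hat v_n$ are {\bf locally uniformly consistent} on $U$ if
\[
 \sup_{q\in\CC}\EE_q|\hat v_n-V(q)|\ \longrightarrow\ 0
\]
for every compact $\CC\subset U$. They {\bf attain the rate} $n^{-\gamma}$ on $U$ if each of these suprema is $O(n^{-\gamma})$.
\end{definition}

We use such estimators only through Le Cam's two-point inequality. If $nH^2(q,q')\le1/4$, then the measure $q^{\otimes n}\wedge q'^{\otimes n}$ has mass at least $1/2$. Integrating the triangle inequality against it gives
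\begin{equation}\label{twopoint}
 |V(q)-V(q')|\ \le\ 2\,\EE_q|\hat v_n-V(q)|+2\,\EE_{q'}|\hat v_n-V(q')| .
\end{equation}

For the rest of this section $\X$ is a compact metric space, $T$ is differentiable on $\PP$, and the $\phi_q$ are equicontinuous and bounded by $M$. Their closure $\F$ in $C(\X)$ is compact. Since $|T(q)-T(q')|\le\max_{\psi\in\F}|(q-q')\psi|$, the functional $T$ is continuous.

An arbitrary modulus of continuity need not make the series in the proof of Lemma~\ref{eikonal} converge, so we use a Hopf--Lax formula instead. Fix $q$ and write $\|r\|^2=qr^2$. Call $r\in L^2(q)$ {\it admissible} if $r\ge-1$ and $qr=0$. Put
\begin{align*}
 G_\tau(q)&=\sup\Big\{T((1+r)q)-\frac{\|r\|^2}{2\tau}:\ r\hbox{ admissible}\Big\},\\
 \omega(q,\rho)&=\sup\big\{|\Var_q\,\phi_{(1+r)q}-V(q)|:\ r\hbox{ admissible},\ |r|\le\rho\big\}.
\end{align*}
If $\mu=(1+r)q$ with $r$ admissible and $|r|\le\rho\le1$, then
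\begin{equation}\label{tilt}
 H(\mu,q)\le\rho,\qquad |\Var_q\,\phi_\mu-V(\mu)|\le2M^2\rho .
\end{equation}

\begin{lemma}\label{hopf}
Let $0<2M\tau\le\rho\le1$ and $\omega=\omega(q,\rho)$. Then
\begin{equation}\label{Gmax}
 G_\tau(q)\ =\ \max_{\psi\in\F}\Big\{T\big((1+\tau(\psi-q\psi))q\big)-\frac\tau2\Var_q\,\psi\Big\}
\end{equation}
and
\begin{equation}\label{GV}
 \Big|\frac2\tau\big(G_\tau(q)-T(q)\big)-V(q)\Big|\ \le\ \omega .
\end{equation}
Moreover, there is $\psi\in\F$ with $|\Var_q\,\psi-V(q)|\le\omega$ such that
\begin{equation}\label{flat}
 |T((1+r)q)-T(q)-q(r\psi)|\ \le\ 3\tau\omega+2\|r\|^2/\tau
\end{equation}
for all admissible $r$ with $|r|\le\rho$.
\end{lemma}

\noindent{\bf Proof}:\qquad By weak compactness in $L^2(q)$ and the continuity of $T$, the supremum defining $G_\tau(q)$ is attained at some $r_\tau$. Let $\psi=\phi_{(1+r_\tau)q}$ and $e_+=\psi-q\psi$. The function $\tau e_+$ is admissible. The derivative of the objective along the segment from $r_\tau$ to $\tau e_+$ equals $\|\tau e_+-r_\tau\|^2/\tau$ at $r_\tau$, and it cannot be positive. Hence $r_\tau=\tau e_+$. This proves (\ref{Gmax}), and it shows that $|r_\tau|\le\rho$ and $|\Var_q\,\psi-V(q)|\le\omega$.

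The same holds with any $s\in(0,\tau]$ in place of $\tau$. Now $G_s(q)$ is a convex function of $1/s$, so it is locally Lipschitz in $s$. Wherever its derivative in $s$ exists, it equals $\|r_s\|^2/(2s^2)$, which is within $\omega/2$ of $V(q)/2$. Since $G_s(q)\to T(q)$ as $s\to0$, integration gives (\ref{GV}).

Write $f(r)=T((1+r)q)-T(q)$, and let $r$ be admissible with $|r|\le\rho$. The mean value theorem and (\ref{GV}) give, respectively,
\begin{align*}
 f(\tau e_+)-f(r)&\ \le\ \frac\tau2\big(V(q)+\omega\big)+\frac{\|\tau e_+-r\|^2}{2\tau},\\
 f(\tau e_+)&\ \ge\ \frac\tau2\big(V(q)-\omega\big)+\frac\tau2\|e_+\|^2 .
\end{align*}
Subtraction gives a lower bound for $f(r)$. Repeating the argument for $-T$, with a maximizer that we call $-\tau e_-$, gives an upper bound. Together they read
\[
 q(re_+)-\tau\omega-\frac{\|r\|^2}{2\tau}\ \le\ f(r)\ \le\ q(re_-)+\tau\omega+\frac{\|r\|^2}{2\tau}.
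\]
The choice $r=\tau(e_+-e_-)/2$ shows that $\|e_+-e_-\|^2\le8\omega$. For general $r$ we therefore have $q(re_-)\le q(re_+)+2\tau\omega+\|r\|^2/\tau$, and (\ref{flat}) follows. \hfill$\square$

\begin{theorem}\label{consistency}
Let $\X$ be a compact metric space, and let $T$ be differentiable on $\PP$ with uniformly bounded, equicontinuous influence functions. For an open set $U\subset\PP$ the following are equivalent:

(a) some estimator of $V$ is locally uniformly consistent on $U$;

(b) $V$ is continuous on $U$;

(c) $\vj$ is locally uniformly consistent on $U$.
\end{theorem}

\noindent{\bf Proof}:\qquad Clearly (c) implies (a). Assume (a). By (\ref{twopoint}) and (\ref{tilt}), $\omega(q,\rho)\to0$ as $\rho\to0$, uniformly on compact subsets of $U$. By (\ref{GV}), $V$ is the locally uniform limit of $2(G_\tau-T)/\tau$. These functionals are continuous, because the expression maximized in (\ref{Gmax}) is jointly continuous on $\F\times\PP$. This proves (b).

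Assume (b). Let $\CC\subset U$ be compact, and let $\CC'\subset U$ be a compact neighborhood of $\CC$. Under sampling from $q$, the distance from $\e_n$ to $q$ tends to $0$ in probability, uniformly in $q$. Since $V$ is bounded, and uniformly continuous on $\CC'$, we have $\EE_q|\vi-V(q)|\to0$ uniformly on $\CC$. As $\vj$ is bounded, it remains to show that $\vj-\vi\to0$ uniformly over all data with $\e_n\in\CC'$. By (b) and (\ref{tilt}), $\overline\omega(\rho)=\sup_{q\in\CC'}\omega(q,\rho)$ tends to $0$ with $\rho$.

Given $\eta>0$, divide $\X$ into $J$ sets on each of which every member of $\F$ oscillates by at most $\eta$. Let $h_i$ be obtained by averaging $\bd_i$ over the observations in each set. Then
\[
 \sum_i|h_i|^2\le4J,\qquad |f\cdot(\bd_i-h_i)|\le2\eta\quad\hbox{for all } f\in\F .
\]
Apply Lemma~\ref{hopf} with $q=\e_n$ and $\tau=t/n$, where $t>0$ and $n\ge2Mt/\rho$. All but at most $4J/\rho^2$ indices satisfy $|h_i|_\infty\le\rho$. For these indices, (\ref{flat}) with $r=h_i$ and the mean value theorem give
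\[
 |F(\one+\bd_i)-F(\one)-\psi\cdot\bd_i|\ \le\ 4\eta+3t\,\overline\omega(\rho)+2n|h_i|^2/t .
\]
For the others we use $|Q_i|\le2M$. Consequently
\[
 \frac1n\sum_i\big|Q_i-(\psi(x_i)-\e_n\psi)\big|\ \le\ 4\eta+3t\,\overline\omega(\rho)+\frac{8J}t+\frac{16MJ}{n\rho^2}.
\]
We make the right side as small as we please by choosing $\eta$, $t$, $\rho$ and $n$ in that order. Then $\vj$ is close to $\Var_{\e_n}\psi$, which is within $\overline\omega(\rho)$ of $\vi$. This proves (c). \hfill$\square$

\section{Rates of convergence}

When the influence functions have some smoothness in $x$, the two lemmas combine to give a quantitative version of Theorem~\ref{consistency}.

\begin{theorem}\label{rates}
Let $\X\subset\RR^m$ be compact, and let $T$ be differentiable on $\PP$ with influence functions bounded in $C^a$ for some $a>0$. Let $U\subset\PP$ be open and $0<\gamma\le1/2$. If some estimator of $V$ attains the rate $n^{-\gamma}$ on $U$, then $\vj$ attains the rate $n^{-\gamma a/(a+m)}$ on $U$.
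\end{theorem}

\noindent{\bf Proof}:\qquad Let $\CC\subset U$ be compact, with a compact neighborhood $\CC'\subset U$, and suppose that the data come from $p\in\CC$. The constants below do not depend on $p$. Inequality (\ref{twopoint}), with sample size $\lfloor1/(4H^2)\rfloor$, shows that
\begin{equation}\label{holder}
 |V(q)-V(q')|\ \le\ CH(q,q')^{2\gamma}
\end{equation}
on each compact subset of $U$. We bound $\vj-\vi$ first, and then $\vi-V(p)$.

Suppose that $\e_n\in\CC'$. Fix $\rho$ so small that the measures $q_w$, $w\in\B_\rho$, stay in a fixed compact subset of $U$. Since $H^2(q_w,q_{w\pm h})\le2|h|^2/n$, condition (\ref{hypW}) holds with $\Omega(h)=Cn^{1-\gamma}|h|^{2\gamma}$. If $|h_i^K|\le\rho/4$, apply Lemma~\ref{eikonal} to the single edge from $0$ to $h_i^K$, and then use (\ref{approx}). Otherwise use $|\Delta_i|\le3M$. In both cases
\[
 |\Delta_i|\ \le\ C\big(n^{(1-\gamma)/2}|h_i^K|^{1+\gamma}+|h_i^K|^2+2^{-Ka}\Lambda_i^K\big).
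\]
Take $2^K$ within a factor $2$ of $n^{\gamma/(a+m)}$. By (\ref{reduction}), (\ref{trace}) and Jensen's inequality,
\begin{equation}\label{firsthalf}
 |\vj-\vi|\ \le\ C\big(2^{Km}n^{-\gamma}+2^{-Ka}\big)\ \le\ Cn^{-\gamma a/(a+m)} .
\end{equation}

We cannot apply (\ref{holder}) to $\e_n$ and $p$ to any effect, since they may be mutually singular. We therefore pass to the norm $\|\nu\|_*=\sup\{|\nu f|:\|f\|_{C^a}\le1\}$, which metrizes the weak topology of $\PP$. The functional $T$ is Lipschitz for this norm. Since $C^a$ is a Banach algebra and $\F$ is bounded in it, (\ref{Gmax}) shows that $G_\tau$ is Lipschitz too, uniformly in $\tau\le1/(2M)$. By (\ref{tilt}) and (\ref{holder}), $\omega(q,2M\tau)\le C\tau^{2\gamma}$ on $\CC'$. Thus (\ref{GV}) gives
\[
 |V(q)-V(q')|\ \le\ C\|q-q'\|_*/\tau+C\tau^{2\gamma}\qquad(q,q'\in\CC').
\]
Taking for $\tau$ a small multiple of $\|q-q'\|_*^{1/2}$, we get
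\begin{equation}\label{weakholder}
 |V(q)-V(q')|\ \le\ C\|q-q'\|_*^{\gamma}\qquad(q,q'\in\CC').
\end{equation}

Next we find a measure that is close to $p$ in the Hellinger distance and close to $\e_n$ in the weak norm. With $\mathrm{KL}$ denoting relative entropy, let
\[
 Z_n\ =\ \min_{\mu\in\PP}\big\{\mathrm{KL}(\mu\,|\,p)+\|\e_n-\mu\|_*\big\}\ =\ \max_{\|f\|_{C^a}\le1}\big\{\e_nf-\log p(e^f)\big\}.
\]
The second equality follows from the minimax theorem and the Gibbs variational formula, since the unit ball of $C^a$ restricts to a compact convex subset of $C(\X)$. That set has an $\eta$-net in the supremum norm with at most $\exp(C\eta^{-m/a})$ elements [vdVW96, Theorem 2.7.1]. For each fixed $f$, the variable $\exp\{n(\e_nf-\log p(e^f))\}$ has mean $1$. Bounding the maximum of these variables over the net by their sum, and using Jensen's inequality, we get $\EE Z_n\le2\eta+C\eta^{-m/a}/n$. Hence
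\[
 \EE Z_n\ \le\ Cn^{-a/(a+m)} .
\]

Recall that $H^2\le\mathrm{KL}$. There is a constant $c>0$ such that $\e_n$ and the minimizing $\mu$ both lie in $\CC'$ when $Z_n\le c$. In that case (\ref{holder}), (\ref{firsthalf}) and (\ref{weakholder}) yield
\[
 |\vj-V(p)|\ \le\ Cn^{-\gamma a/(a+m)}+CZ_n^\gamma .
\]
This holds also when $Z_n>c$, because the left side is bounded. Since $\EE Z_n^\gamma\le(\EE Z_n)^\gamma$, the theorem follows. \hfill$\square$

\medskip

Suppose that the influence functions are bounded in $C^a$ for every $a$. Then the supremum of the exponents $\gamma\le1/2$ attained on $U$ by $\vj$ equals the supremum of those attained by all estimators. This holds for each individual $T$, and the competing estimator may be designed for that $T$. It covers, for instance, every differentiable Lipschitz function of the mean embedding of $q$ in the Hilbert space of a Gaussian kernel, since the unit ball of that space is bounded in every $C^a$. We do not know whether the factor $a/(a+m)$ in Theorem~\ref{rates} is best possible.

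\section{Functions of the mean}

Now let $\X$ be any measurable space. Let $f:\X\to\RR^k$ satisfy $p|f|^4<\infty$, and let $g$ be differentiable, with bounded gradient, on a neighborhood of $pf$. Set
\[
 T(q)=g(qf),\qquad \phi_q=\nabla g(qf)\cdot(f-qf),\qquad V(q)=q\phi_q^2 .
\]
The influence functions may be unbounded, and $\nabla g$ may be discontinuous. In this setting we can compare limit laws as well as rates.

\begin{definition}
Estimators $\hat v_n$ are {\bf uniformly regular} at $p$, with limit law $\LL$, if $n^{1/2}(\hat v_n-V(p_n))$ converges in law to $\LL$ under sampling from $p_n$, for every sequence $p_n\le4p$ with $H(p_n,p)\to0$.
\end{definition}

This is stronger than H\'ajek's regularity, which concerns only sequences at distance $O(n^{-1/2})$ from $p$.

\begin{theorem}\label{means}
Let $f$ and $g$ be as above, and let the data come from $p$.

(i) Suppose that, for some $\delta>0$ and $0<\gamma\le1/2$, there are estimators with $\EE_q|\hat v_n-V(q)|=O(n^{-\gamma})$ uniformly over $q\le4p$ with $H(q,p)<\delta$. Then $\vj-V(p)=O_p(n^{-\gamma})$.

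(ii) Suppose that some estimator is uniformly regular at $p$, with limit law $\LL$. Then $\vj-\vi=o_p(n^{-1/2})$. The laws of $n^{1/2}(\vj-V(p))$ are tight, and each of their limit points is a centered normal law, possibly degenerate, that is a convolution factor of $\LL$. In particular, for every $c>0$,
\[
 \liminf_{n\to\infty}\ \Pr\big(n^{1/2}|\vj-V(p)|\le c\big)\ \ge\ \LL([-c,c]).
\]
\end{theorem}

\noindent{\bf Proof}:\qquad Let $1,u_1,\ldots,u_d$ be an orthonormal basis for the span in $L^2(p)$ of the functions $1$, $f_j$ and $f_jf_l$. After a null set is discarded, those functions are affine in $u=(u_1,\ldots,u_d)$. Hence $V(q)=v(qu)$ for a function $v$ defined near $0\in\RR^d$.

Consider the laws whose densities with respect to $p$ are proportional to $1+\tanh(\xi\cdot u)$. The square root of the density is a $C^1$ function of $\xi$ with values in $L^2(p)$. The mean of $u$ is a $C^1$ function of $\xi$, and its derivative at $0$ is the identity. Taking this mean as the parameter, we get a family $p_\theta$, for $\theta$ near $0$, with
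\[
 p_0=p,\qquad p_\theta\le4p,\qquad V(p_\theta)=v(\theta),\qquad H(p_\theta,p_{\theta'})\le C|\theta-\theta'| .
\]
Its Fisher information at $0$ is the identity.

Suppose for the moment that
\begin{equation}\label{zygmund}
 |D^2_yv(\theta)|\le\eta|y|^{2\gamma}\qquad\hbox{for all sufficiently small }\theta\hbox{ and }y .
\end{equation}
With probability tending to $1$, the empirical Gram matrix of $(1,u)$ is as close to the identity as we wish. For a small fixed $\rho$, the means $q_wu$ with $w\in\B_\rho$ are then near $0$, and $|\frac1n\sum_i h_iu(x_i)|\le Cn^{-1/2}|h|$ for all $h\in\RR^n$. So (\ref{hypW}) holds with $\Omega(h)=C\eta n^{1-\gamma}|h|^{2\gamma}$.

Let $S$ be the orthogonal projection of $\RR^n$ onto the span of $\one,f_1,\ldots,f_k$, and put $b_i=1+|f(x_i)|$. The bound on the Gram matrix gives $|S\bd_i|\le Cn^{-1/2}b_i$. Since $\max b_i=o_p(n^{1/4})$, all these lengths are below $\rho/4$ with probability tending to $1$, and we may take $M=o_p(n^{1/4})$ in Lemma~\ref{eikonal}. Also $R(\bd_i)=R(S\bd_i)$, because the two vectors change the mean of $f$ by the same amount. The lemma, with a single edge, gives
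\[
 |\Delta_i|\ \le\ C\big(\eta^{1/2}n^{-\gamma}+M/(n\rho)\big)\,b_i^2 .
\]
Since $\frac1n\sum b_i^4$ converges, (\ref{identity}) shows that
\begin{equation}\label{meanbound}
 |\vj-\vi|\ \le\ C\eta^{1/2}n^{-\gamma}+o_p(n^{-\gamma}),
\end{equation}
with $C$ independent of $\eta$.

Under the hypothesis of (i), inequality (\ref{twopoint}) shows that $v$ is H\"older continuous of order $2\gamma$ near $0$. Then (\ref{zygmund}) holds for some $\eta$, and $\vi-V(p)=v(\e_nu)-v(0)=O_p(n^{-\gamma})$. This proves (i).

For (ii) we adapt the characteristic function proof of the convolution theorem, in the spirit of [vdV91]. Given $\theta_n\to0$, put
\[
 c_n(y)\ =\ n^{1/2}\big(v(\theta_n+n^{-1/2}y)-v(\theta_n)\big).
\]
We claim that every subsequence has a further subsequence along which $c_n(y_n)\to\lambda\cdot y$ whenever $y_n\to y$, for some $\lambda\in\RR^d$ such that $\N(0,|\lambda|^2)$ is a convolution factor of $\LL$.

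A family that is continuously differentiable in quadratic mean, with nonsingular information, is locally asymptotically normal uniformly on compact sets [BKRW93, Proposition 2.1.2]. Thus, under $\theta_n$, the log likelihood ratio of $\theta_n+n^{-1/2}y_n$ is $y\cdot X_n-|y|^2/2+o_p(1)$, where $X_n$ is asymptotically standard normal. Pass to a subsequence along which $(n^{1/2}(\hat v_n-v(\theta_n)),X_n)$ converges in law to some $(Y,X)$. By Le Cam's third lemma, the first coordinate also has a limit law under $\theta_n+n^{-1/2}y_n$. After $c_n(y_n)$ is subtracted, its limit law is $\LL$. So $c_n(y_n)$ converges to a number $c(y)$, determined by
\begin{equation}\label{chf}
 \EE\exp\big(itY+y\cdot X-\tfrac12y\cdot y\big)\ =\ e^{itc(y)}\,\widehat{\LL}(t)\qquad(t\in\RR),
\end{equation}
where $\widehat\LL$ is the characteristic function of $\LL$. It follows that $c$ is continuous and $c(0)=0$.

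Fix $t\ne0$ with $\widehat\LL(t)\ne0$. By (\ref{chf}), both $e^{itc(y)}$ and $e^{-itc(y)}$ extend to entire functions on $\mathbb C^d$ that are bounded by $C\exp(|\mathrm{Im}\,y|^2/2)$. Their product is $1$. Hence $c$ extends to an entire function with
\[
 |\mathrm{Im}\,c(y)|\ \le\ C(1+|\mathrm{Im}\,y|^2).
\]
By the Borel--Carath\'eodory inequality, $c$ is a polynomial of degree at most two, and its coefficients are real. A nonzero quadratic part would make $\mathrm{Im}\,c(y+iy')$ unbounded in $y\in\RR^d$ for some fixed $y'\in\RR^d$. So $c(y)=\lambda\cdot y$. Now (\ref{chf}) extends to complex $y$ for every $t$, and the choice $y=-it\lambda$ gives
\[
 \widehat\LL(t)\ =\ e^{-t^2|\lambda|^2/2}\ \EE e^{it(Y-\lambda\cdot X)} .
\]
This proves the claim.

The claim implies (\ref{zygmund}) with $\gamma=1/2$ for every $\eta>0$. Otherwise there would be $\theta^j\to0$ and $z^j\to0$ with $|D^2_{z^j}v(\theta^j)|>\eta|z^j|$. Take $n=\lceil|z^j|^{-2}\rceil$, $\theta_n=\theta^j$ and $y_n=n^{1/2}z^j$, along a subsequence on which these integers increase and $y_n$ converges. Then $|c_n(y_n)+c_n(-y_n)|>\eta$, which contradicts the claim. By (\ref{meanbound}), therefore, $\vj-\vi=o_p(n^{-1/2})$.

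Finally, take $\theta_n=0$. Then $n^{1/2}(\vi-V(p))=c_n(n^{1/2}\e_nu)$. Along each subsequence furnished by the claim, this converges in law to $\N(0,|\lambda|^2)$, by the central limit theorem and the extended continuous mapping theorem. The last assertion follows because translating a centered normal law cannot increase the mass of $[-c,c]$. \hfill$\square$

\section{Rough influence functions}

The requirement $a>m$ in Theorem~\ref{equivalence} is stronger than the condition $a>m/2$ under which $\vi$ is asymptotically normal. The difference is real. If the influence functions are rough enough, $T$ can respond to the parity of the number of observations in a region, with very little effect on $V$.

\begin{proposition}\label{sharp}
Let $0<a<m$ and $a/(a+m)<b<1/2$. There exist a compact set $\X\subset\RR^m$, a law $p$ and a functional $T$ with the following properties. Both $T$ and $V$ are differentiable on $\PP$, and $q\mapsto\phi_q$ and $q\mapsto\chi_q$ are continuous from $\PP$ into $C^a$. Nevertheless $n^b|\vj-\vi|\to\infty$ in probability along a subsequence.
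\end{proposition}

\noindent{\bf Proof}:\qquad Choose $b'$ with $a/(a+m)<b'<b$, and for $k\ge1$ put
\[
 n_k=2^{2^k},\qquad d_k=\lceil n_k^{m/(a+m)}\rceil,\qquad \theta_k=n_k^{-b'},\qquad \pi_k=2^{-k-1}.
\]
Let $A_k$ consist of $d_k$ points of the shell $2^{-k}<|x|<\frac32\,2^{-k}$, at mutual distances at least a constant times $2^{-k}d_k^{-1/m}$. Let $\X$ consist of these points, the origin, and a point $x_*$ with $|x_*|=2$. The law $p$ gives mass $1/2$ to $x_*$ and spreads mass $\pi_k$ uniformly over $A_k$.

Fix a large $k$ and drop it from $n_k,d_k,\theta_k,\pi_k$. We write $\lesssim$ for inequality up to a factor $n^{o(1)}$, which absorbs all powers of $2^k$. Let $Z$ be the set of nonnegative integer vectors $z=(z_x)_{x\in A_k}$ with
\[
 \big|\,|z|_1-n\pi\big|\le kn^{1/2},\qquad |z|_\infty\le2n/d .
\]
Write $\bar z=z/|z|_1$. For $z,z'\in Z$,
\[
 |z|_1(\bar z-\bar z')\ =\ z-z'+(|z'|_1-|z|_1)\,\bar z' .
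\]
The coordinates of the last term are $\lesssim n^{1/2}/d$ in absolute value, and so tend to $0$ because $a<m$. For large $k$, distinct members of $Z$ therefore satisfy $|\bar z-\bar z'|\ge1/(2n)$.

Fix smooth functions $\xi$ and $\zeta$ on $[0,\infty)$. Let $\xi=1$ on $[0,\frac1{10}]$ and $\xi=0$ on $[\frac15,\infty)$, and let $\zeta=0$ on $[0,\frac14]$ and $\zeta=1$ on $[\frac12,\infty)$. In terms of the masses $y=(q\{x\})_{x\in A_k}$, define
\[
 T_k\ =\ \frac\theta n\,\zeta(|y|_1/\pi)\sum_{z\in Z}(-1)^{|z|_1}\,\xi\big(n|\bar y-\bar z|\big).
\]
The summands have disjoint supports. On the support of $T_k$ we have $|y|_\infty\le|\bar y|_\infty\lesssim1/d$, and hence $|\bar y|\lesssim d^{-1/2}$. The first derivative of $y\mapsto\bar y$ is the map $h\mapsto(h-(\sum h_x)\bar y)/|y|_1$. In Euclidean operator norms it is $\lesssim1$ there, and the second derivative is $\lesssim d^{1/2}$. The gradient of $|y|_1$ has length $d^{1/2}\le n$. Consequently
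\begin{equation}\label{bumps}
 |T_k|\lesssim\theta/n,\qquad|\nabla T_k|\lesssim\theta,\qquad\|\nabla^2T_k\|\lesssim n\theta .
\end{equation}
Put
\[
 E_k=\sum_xy_x\,\partial_xT_k,\qquad B_k=\sum_xy_x(\partial_xT_k)^2 .
\]
Since $\bar y$ is homogeneous of degree zero, $E_k$ has the same form as $T_k$, with $t\zeta'(t)$ in place of $\zeta(t)$. So it too satisfies (\ref{bumps}). From $|y|_\infty\lesssim1/d$ we get $|\nabla B_k|\lesssim n\theta^2/d$.

Let $s(q)=1-q\{x_*\}$, and set $T=s+\sum_{k\ge k_0}T_k$ and $E=\sum_{k\ge k_0}E_k$. Here $k_0$ is so large that the construction applies and $|E|\le1/8$. Up to centering, the influence function of $T$ is the indicator of $\X\setminus\{x_*\}$ plus $\partial_xT_k$ at each $x\in A_k$, $k\ge k_0$. Hence
\[
 V\ =\ s+2E+\sum_{k\ge k_0}B_k-(s+E)^2 .
\]
Using disjoint bumps, a function on $\X$ that is supported on $A_k$ and bounded by $1$ can be extended with $C^a$ norm $\lesssim d^{a/m}$. So the gradients of $T_k$, $E_k$ and $B_k$, regarded as functions of $x$, have $C^a$ norms
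\[
 \lesssim\ d^{a/m}\big(\theta+n\theta^2/d\big)\ \lesssim\ n^{a/(a+m)-b'}+n^{2a/(a+m)-2b'} .
\]
These bounds are summable in $k$, and each gradient depends continuously on $q$. This proves the assertions about $\phi_q$ and $\chi_q$.

Now draw a sample of size $n=n_k$. By the inequalities of Chebyshev and Chernoff, with probability tending to $1$ the vector of counts on $A_k$ belongs to $Z$ and remains in $Z$ after any one deletion. On this event $T_k$ is constant near $\e_n$, with value $\sigma\theta/n$ for a sign $\sigma$. It changes sign when an observation in $A_k$ is deleted, and it is unchanged by the other deletions.

The linear functional $s$ contributes nothing to $\Delta_i$. By the gradient bound in (\ref{bumps}), the terms $T_l$ with $l>k$ contribute $\lesssim\theta^2$. By the Hessian bound, those with $l<k$ contribute $\lesssim n_{k-1}/n=n^{-1/2}$. Thus, uniformly in $i$,
\[
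 \Delta_i\ =\ 2\sigma\theta\,1_{A_k}(x_i)+o(\pi\theta).
\]
On $A_k$ the function $\phi_{\e_n}$ equals $1-s(\e_n)-E(\e_n)$, which exceeds $1/4$ with probability tending to $1$. Also $\e_n(A_k)/\pi\to1$ in probability. By (\ref{identity}), $|\vj-\vi|\ge\pi\theta/2$ with probability tending to $1$. Since $n^b\pi\theta\to\infty$, the proof is complete. \hfill$\square$

\medskip

The exponent in Theorem~\ref{equivalence}(ii) is therefore exact for $a<m$. The example also applies to the norm used in [Parr85] and [Got03]. Take $m=1$ and $a=1/2$. The gradients above were bounded in the Euclidean norm, and their $\ell^1$ norms are at most $d^{1/2}=d^{a/m}$ times larger. So $\phi_q$ and $\chi_q$ depend continuously on $q$ as functions of bounded variation. Both $T$ and $V$ are then continuously Fr\'echet differentiable for the supremum norm on cdf's, and $\vi$ is asymptotically normal at the rate $n^{-1/2}$. Yet $n^{1/2}(\vj-V(p))$ is not bounded in probability.

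\section{References}

\begin{description}

\item[{\rm[Ber84]}] R. Beran. Jackknife approximations to bootstrap estimates. {\it The Annals of Statistics} 12: 101--118, 1984.

\item[{\rm[BKRW93]}] P. J. Bickel, C. A. J. Klaassen, Y. Ritov and J. A. Wellner. {\it Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press, 1993.

\item[{\rm[CaCa11]}] P. Cannarsa and P. Cardaliaguet. Regularity results for eikonal-type equations with nonsmooth coefficients. arXiv:1103.4454, 2011.

\item[{\rm[CaCr10]}] L. A. Caffarelli and M. G. Crandall. Distance functions and almost global solutions of eikonal equations. {\it Communications in Partial Differential Equations} 35: 391--414, 2010.

\item[{\rm[CS04]}] P. Cannarsa and C. Sinestrari. {\it Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

\item[{\rm[Got01]}] A. D. Gottlieb. Asymptotic accuracy of the jackknife variance estimator for certain smooth statistics. arXiv:math/0109002, 2001.

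\item[{\rm[Got03]}] A. D. Gottlieb. Asymptotic equivalence of the jackknife and infinitesimal jackknife variance estimators for some smooth statistics. arXiv:math/0301363, 2003.

\item[{\rm[Ign24]}] R. Ignat. A short proof of the $C^{1,1}$ regularity for the eikonal equation. arXiv:2409.05204, 2024.

\item[{\rm[Jae72]}] L. A. Jaeckel. The infinitesimal jackknife. Bell Laboratories Memorandum MM 72-1215-11, 1972.

\item[{\rm[LT26]}] T. M. L\^e and S. Tapia-Garc\'ia. Sharp regularity results for eikonal equations in Banach spaces. arXiv:2609.20145, 2026.

\item[{\rm[Parr85]}] W. C. Parr. Jackknifing differentiable statistical functionals. {\it Journal of the Royal Statistical Society B} 47: 56--66, 1985.

\item[{\rm[Sha93]}] J. Shao. Differentiability of statistical functionals and consistency of the jackknife. {\it The Annals of Statistics} 21: 61--75, 1993.

\item[{\rm[ST95]}] J. Shao and D. Tu. {\it The Jackknife and Bootstrap}. Springer-Verlag, 1995.

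\item[{\rm[vdV91]}] A. W. van der Vaart. On differentiable functionals. {\it The Annals of Statistics} 19: 178--204, 1991.

\item[{\rm[vdV98]}] A. W. van der Vaart. {\it Asymptotic Statistics}. Cambridge University Press, 1998.

\item[{\rm[vdVW96]}] A. W. van der Vaart and J. A. Wellner. {\it Weak Convergence and Empirical Processes}. Springer-Verlag, 1996.

\end{description}

\end{document}
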